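\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Preconditioned Riemannian Gradient Descent without Damping:\\ A Fourth-Root Law for Low-Rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The preconditioned Riemannian gradient descent (PRGD) of Bian, Cai and Zhang builds its metric from the row and column norms of the gradient and a damping parameter. Its known guarantee takes the damping so large that the metric is nearly canonical. We determine what happens when the damping is lowered or removed, for an $n\times n$ matrix, $m$ Gaussian measurements and exact line search. The measurements themselves supply a damping of $n/m$ times the squared residual. Consequently, undamped PRGD recovers incoherent low-rank matrices with $O(K)$ iterations per digit, where $K=(m/n)^{1/4}$. The exponent is sharp, so additional measurements can slow the algorithm down. In explicit cases, one of them started from the spectral estimate, the error decays like $t^{-2}$ for $K$ steps and like $e^{-2t/K}$ afterwards. The same mechanism gives a provable speed-up when unequal row gains produce a restricted condition number of order $\chi$. Plain Riemannian gradient descent then needs order $\chi$ iterations per digit, while undamped PRGD needs $O(\chi^{3/4}K)$ at fixed rank.
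\end{abstract}

\section{Introduction}

Let $X\in\mathbb{R}^{n\times n}$ have rank $r$. We wish to reconstruct it from
\[
y=\A X=\big(\langle A_1,X\rangle,\dots,\langle A_m,X\rangle\big)^T,
\]
where the matrices $A_k$ have independent $N(0,1/m)$ entries. This is the standard model of low-rank matrix sensing. It can be solved by nuclear norm minimization \cite{RFP,CP}, by gradient descent on factors \cite{TBSSR}, or by Riemannian gradient descent (RGD) on the manifold $\mathcal{M}_r$ of rank-$r$ matrices \cite{V,WCCL}. For well-conditioned $X$, RGD succeeds with $O(nr)$ measurements \cite{CWX}. Its local contraction factor is $O(\sqrt{nr/m})$, which improves as $m$ grows.

Bian, Cai and Zhang \cite{BCZ} changed the metric of RGD. Simplifying Shampoo \cite{GKS}, they weight rows and columns by the fourth roots of
\begin{equation}\label{LR}
L_t=\epsilon_tI+\diag(G_tG_t^T),\qquad R_t=\epsilon_tI+\diag(G_t^TG_t),
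\end{equation}
where $G_t$ is the current gradient. We call $\epsilon_t$ the \emph{damping}. Their algorithm, PRGD, is considerably faster than RGD in experiments, and it has been extended to tensor trains \cite{BCZZ}. The recovery proof in \cite{BCZ} sets $\epsilon_t$ equal to the largest squared row or column norm of $G_t$. All entrywise weights then agree to within a factor $\sqrt2$, and the preconditioner is treated as a perturbation. That argument gives nothing for small $\epsilon_t$, which is the only regime where the metric can be far from canonical. So we ask:
\begin{center}
\emph{Does PRGD need its damping, and how fast is it without it?}
\end{center}

We know of no earlier analysis that covers this regime. The weighted RGD of \cite{CLL} for phase retrieval uses a metric designed from the measurement model. Row and column statistics of the gradient are used in neural network training \cite{SS,SMGM}. The closest results in spirit concern Muon. Spectral normalization is shown in \cite{MHCC} to remove the condition number from the rate on two model problems, and row normalization is shown in \cite{ZL} to cost a dimension factor in worst-case complexity. Neither involves compressive measurements, which turn out to decide our question.

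Our contributions are the following. All of them concern exact line search, the version called adaptive-PRGD in \cite{BCZ}.
\begin{itemize}
\item \emph{Recovery guarantee for every damping.} With the sample size $m\gtrsim\kappa^2r^2n$ of \cite{BCZ} and a weak incoherence assumption, PRGD converges linearly from the spectral estimate for every sequence $\epsilon_t\ge0$. If $X$ is $\mu$-incoherent and $m\le n^2/(\mu r)$, it needs $O((m/n)^{1/4})$ iterations per digit.
\item \emph{Exact rate.} The bound $(m/n)^{1/4}$ is attained at every incoherent matrix, in the limit $n\to\infty$ with $r$ and a large ratio $m/n$ fixed. We compute the whole error curve. The same curve arises from the spectral estimate when $X$ has a single nonzero row. In these cases RGD gets faster as $m$ grows, while undamped PRGD gets slower.
\item \emph{Acceleration.} If some rows are measured with gains as small as $\chi^{-1/2}$, undamped PRGD reduces the dependence of the local iteration count on $\chi$ from $\chi$ to $\chi^{3/4}$, without being told the gains.
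\end{itemize}

Section~\ref{s:alg} describes the algorithms. Sections~\ref{s:upper}, \ref{s:exact} and \ref{s:gain} prove the three results, and Section~\ref{s:end} lists what remains open. The paper contains no experiments.

We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Let $X=U\Sigma V^T$ be a compact SVD, with smallest singular value $\sigma_r$ and condition number $\kappa$. Put
\[
\lambda=m/n,\qquad \nu=\max_{i}\max\{\|U(i,:)\|^2,\|V(i,:)\|^2\}.
\]
Thus $X$ is $\mu$-incoherent when $\nu\le\mu r/n$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive constants that may change between occurrences. They are absolute, except in Section~\ref{s:exact}, where they may depend on $r$.

\section{Algorithms}\label{s:alg}

\subsection{Riemannian Gradient Descent}

For an iterate $X_t=U_t\Sigma_tV_t^T$, write
\[
E_t=X_t-X,\qquad z_t=\A X_t-y,\qquad G_t=\A^*z_t .
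\]
Let $\T_t=\{BV_t^T+U_tQ^T\}$ be the tangent space at $X_t$, and let $\T$ be the one at $X$. Given a direction $D_t\in\T_t$, both algorithms set
\begin{equation}\label{step}
X_{t+1}=\mathcal{H}_r(X_t-\alpha_tD_t),\qquad \alpha_t=\frac{\langle G_t,D_t\rangle}{\|\A D_t\|^2},
\end{equation}
where $\mathcal{H}_r$ is the truncated SVD. They stop if $z_t=0$. RGD takes $D_t=\PP_{\T_t}G_t$, where $\PP$ denotes orthogonal projection. The \emph{spectral estimate} is $X_0=\mathcal{H}_r(\A^*y)$.

We use \cite[Lemmas 4.1 and 4.2]{WCCL} in the following form. If $\|E_t\|_F\le\sigma_r/2$, then
\begin{equation}\label{curv}
\|E_t-\PP_{\T_t}E_t\|_F,\ \|E_t-\PP_{\T}E_t\|_F\le\frac{2\|E_t\|_F^2}{\sigma_r},\qquad
\|U_tU_t^T-UU^T\|,\ \|V_tV_t^T-VV^T\|\le\frac{\|E_t\|_F}{\sigma_r}.
\end{equation}

\subsection{Preconditioned Riemannian Gradient Descent}

Let $\Lambda=L_t^{1/4}=\diag(l_i)$ and $\Lambda'=R_t^{1/4}=\diag(l_j')$. The metric of \cite{BCZ} is $\langle Y,Z\rangle_\W=\langle\Lambda Y\Lambda',Z\rangle$. With $M=U_t^T\Lambda U_t$ and $M'=V_t^T\Lambda'V_t$, the PRGD direction is
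\begin{equation}\label{dir}
D_t=\underbrace{\Lambda^{-1}G_tV_tM'^{-1}V_t^T}_{D^{(1)}}
+\underbrace{U_tM^{-1}U_t^TG_t\Lambda'^{-1}}_{D^{(2)}}
-\underbrace{U_tM^{-1}U_t^TG_tV_tM'^{-1}V_t^T}_{D^{(3)}} .
\end{equation}
When $\epsilon_t=0$, a weight vanishes only if its row or column of $G_t$ does. We then read $\Lambda^{-1}$ and $\Lambda'^{-1}$ as pseudoinverses. Our proofs show that $M$ and $M'$ are invertible.

Multiplying out \eqref{dir} gives $\langle D_t,Z\rangle_\W=\langle G_t,Z\rangle$ for all $Z\in\T_t$, and $\|D^{(k)}\|_\W^2=\langle G_t,D^{(k)}\rangle$ for $k=1,2,3$. By the Cauchy--Schwarz inequality, the number $s=\langle G_t,D_t\rangle=\|D_t\|_\W^2$ therefore satisfies
\begin{equation}\label{var}
\langle G_t,Z\rangle^2\le s\,\|Z\|_\W^2\quad(Z\in\T_t),\qquad \|D^{(k)}\|_\W^2\le s .
\end{equation}

\subsection{The Effective Damping}

For a fixed $E$ with $\|E\|_F=1$, conditioning on $z=\A E$ gives
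\begin{equation}\label{cond}
\A^*z=\|z\|^2E+m^{-1/2}\|z\|\,\Gamma,\qquad \Gamma\text{ standard Gaussian on }E^\perp .
\end{equation}
The second term adds about $\|z\|^2/\lambda$ to every squared row and column norm. The tangent projection discards most of this term, but \eqref{LR} sees all of it. This suggests that a damping $\theta\|z_t\|^2$ acts like $(\theta+n/m)\|z_t\|^2$. Accordingly, we define
\begin{equation}\label{K}
K=(\theta+n/m)^{-1/4}.
\end{equation}
This is only a heuristic, because the iterates depend on $\A$. In fact a tangent error can make a whole row of the gradient vanish, since that imposes only $n$ linear conditions. So the undamped metric is not uniformly equivalent to the canonical one.

\section{Recovery Guarantee}\label{s:upper}

Write $d_t=\|z_t\|/\sigma_r$.

\begin{theorem}[Recovery for every damping]\label{t:upper}
Let $m\ge Cr^2n$. With probability at least $1-Ce^{-n}$, the following holds simultaneously for all rank-$r$ matrices $X$ with $\nu\le c/r$, all $\theta\in[0,1]$, and all dampings $\epsilon_t\ge\theta\|z_t\|^2$.
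\begin{enumerate}
\item[(i)] If $X_0\in\mathcal{M}_r$ and $\|X_0-X\|_F\le c\sigma_r$, then PRGD is well defined and
\begin{equation}\label{rate}
\|z_{t+1}\|\le\Big(1-\frac{c}{K+K^2\nu^{1/4}+K^2d_t^2}\Big)\|z_t\|\qquad\text{for all }t.
\end{equation}
\item[(ii)] If $m\ge C\kappa^2r^2n$, $X_0$ is the spectral estimate and $0<\varepsilon\le1/2$, then $\|X_t-X\|_F\le\varepsilon\sigma_r$ for all
\[
t\ge C\big(\kappa r+(K+K^2\nu^{1/4})\log(1/\varepsilon)\big).
\]
\end{enumerate}
The assumption on $\nu$ is unnecessary when $\theta\ge n/m$.
\end{theorem}

The choice $\theta=0$ covers every nonnegative damping. It gives $O((m/n)^{1/4})$ iterations per digit when $\nu\le n/m$, and $O((m/n)^{1/2})$ in general. At $m\asymp\kappa^2r^2n$, the iteration count is independent of $n$. The assumption $\nu\le c/r$ allows $\mu$ to be as large as $cn/r^2$.

\subsection{Supporting Lemmas}

The first lemma shows that, for all low-rank errors at once, the damping predicted by \eqref{cond} is present in all but $O(r)$ rows.

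\begin{lemma}\label{l:gauss}
Let $\lambda\ge Cr$, and fix $J\subset[n]$ with $|J|\ge n/2$. With probability at least $1-Ce^{-n}$, the following statements and their transposed versions hold.
\begin{enumerate}
\item[(a)] For every $p\ge1$ and every $Z$ of rank at most $p$, we have $\big|\|\A Z\|-\|Z\|_F\big|\le5\sqrt{p/\lambda}\,\|Z\|_F$. If $\operatorname{rank}Y+\operatorname{rank}Z\le p\le\lambda/25$, then
\begin{equation}\label{pol}
|\langle\A Y,\A Z\rangle-\langle Y,Z\rangle|\le15\sqrt{p/\lambda}\,\|Y\|_F\|Z\|_F .
\end{equation}
\item[(b)] For every $z$, the matrix $G=\A^*z$ satisfies $\sum_i\big(\|G(i,:)\|^2-50\|z\|^2/\lambda\big)_+\le2\|z\|^2$.
\item[(c)] For every $E$ of rank at most $2r$, with $z=\A E$ and $G=\A^*z$, at most $Cr$ rows satisfy $\|G(i,J)\|^2<\|z\|^2/(256\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Gordon's theorem \cite{G}, on a set of unit matrices of Gaussian width $w$ we have $|\|\A Z\|-1|\le(w+1+u)/\sqrt m$, except with probability $2e^{-u^2/2}$. The unit matrices of rank at most $p$ have width at most $2\sqrt{pn}$. Take $u=2\sqrt{pn}$ and sum over $p$. Polarization gives \eqref{pol}.

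(b) A matrix supported on a set $S$ of rows has rank at most $|S|$. By (a) and duality, $\|G(S,:)\|_F^2\le(2+50|S|/\lambda)\|z\|^2$. Apply this to the rows whose summand is positive.

(c) Let $k=C_1r$, where $C_1\ge4$ is an integer chosen below, and put $\beta=\sqrt{k/\lambda}$. We may assume $k\le n$. Fix a set $S$ of $k$ rows, and let $\Pi$ set all entries outside $S\times J$ to zero. By \eqref{pol},
\begin{equation}\label{loc}
\|\Pi(\A^*\A Z-Z)\|_F\le22\beta\|Z\|_F\qquad\text{if }\operatorname{rank}Z\le4r .
\end{equation}
We claim that $\|\Pi\A^*\A E\|_F\ge\beta/8$ for every unit $E$ of rank at most $2r$. If $\|\Pi E\|_F>23\beta$, this follows from \eqref{loc}.

For the remaining $E$, both $E$ and $\Pi E/\beta$ have rank at most $2r$ and norm at most $23$. At any fixed radius, such matrices have covering number $e^{O(nr)}$ \cite[Lemma 3.1]{CP}. Hence there is a deterministic family of $e^{C_2nr}$ unit matrices $E'$ of rank at most $2r$, with $C_2$ independent of $C_1$, such that each remaining $E$ has an $E'$ with
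\[
\|E-E'\|_F\le1/200,\qquad\|\Pi(E-E')\|_F\le\beta/200 .
\]
By \eqref{loc}, $\|\Pi\A^*\A(E-E')\|_F\le\beta/8$.

Now project \eqref{cond}, for $E'$, onto the matrices that are supported on $S\times J$ and orthogonal to $E'$. This space has dimension at least $kn/2-1$. The $\chi^2$ tail bound gives $\|\Pi\A^*\A E'\|_F\ge\|\A E'\|\beta/2$, except with probability $e^{-ckn}$. By (a), the right side is at least $\beta/4$. For large $C_1$, a union bound over $E'$ and the at most $2^n$ sets $S$ proves the claim for all $S$. Since $\|z\|\le2\|E\|_F$, no $k$ rows can all satisfy the inequality in (c).
\end{proof}

The few remaining rows may have arbitrarily small weights. They do little harm, because a row of the gradient is bounded by the \emph{square} of its weight.

\begin{lemma}\label{l:dir}
Let $l_i,l_j'\ge0$ be any weights and let $w>0$. Put $S=\{i:l_i<w\}$ and $S'=\{j:l_j'<w\}$. Suppose that
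\[
\|U_t(S,:)\|,\ \|V_t(S',:)\|\le\tfrac12,\qquad\|G_t(i,:)V_t\|\le3l_i^2,\qquad\|U_t^TG_t(:,j)\|\le3l_j'^2
\]
for all $i,j$. Then $M,M'\succeq\frac w2I$, and the direction \eqref{dir} satisfies
\[
\|D_t\|_F^2\le C\big(s/w^2+|S|+|S'|\big).
\]
\end{lemma}

\begin{proof}
We have $M\succeq w\big(I-U_t(S,:)^TU_t(S,:)\big)\succeq\frac w2I$, and likewise for $M'$. Write $D^{(1)}=BV_t^T$. By \eqref{var},
\[
\frac w2\sum_il_i\|B(i,:)\|^2\le\|D^{(1)}\|_\W^2\le s .
\]
So the rows outside $S$ contribute at most $2s/w^2$ to $\|B\|_F^2$. For $i\in S$, formula \eqref{dir} gives $\|B(i,:)\|\le6l_i/w\le6$. The term $D^{(2)}$ is treated symmetrically. Finally, $\frac{w^2}4\|D^{(3)}\|_F^2\le\|D^{(3)}\|_\W^2\le s$.
\end{proof}

The last lemma shows that the retraction preserves a fixed share of the progress, however small that progress is.

\begin{lemma}\label{l:step}
Assume Lemma~\ref{l:gauss}(a) and $d_t\le c$. For any nonzero $D_t\in\T_t$, the step \eqref{step} gives $X_{t+1}\in\mathcal{M}_r$ with
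\[
\|X_{t+1}-X_t+\alpha_tD_t\|_F\le\frac{C\|\alpha_tD_t\|_F^2}{\sigma_r},\qquad
\|z_{t+1}\|\le\Big(1-\frac\gamma4\Big)\|z_t\|,\qquad
\gamma=\frac{\langle G_t,D_t\rangle^2}{\|\A D_t\|^2\|z_t\|^2}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=-\alpha_tD_t$. The line search gives $\|\A\Delta\|^2=\gamma\|z_t\|^2$ and $\|z_t+\A\Delta\|^2=(1-\gamma)\|z_t\|^2$. In particular, $\|\Delta\|_F^2\le4\gamma\|z_t\|^2$. In orthonormal bases extending $U_t$ and $V_t$,
\[
X_t+\Delta=\begin{pmatrix}\Sigma_t+\Delta_{11}&\Delta_{12}\\ \Delta_{21}&0\end{pmatrix},\qquad\sigma_{\min}(\Sigma_t+\Delta_{11})\ge\sigma_r/2 .
\]
Replacing the zero block by $\Delta_{21}(\Sigma_t+\Delta_{11})^{-1}\Delta_{12}$ produces a matrix of rank $r$. This proves the first bound. The part removed by $\mathcal{H}_r$ has rank at most $r$, so
\[
\|z_{t+1}\|\le(1-\gamma/2+Cd_t\gamma)\|z_t\|\le(1-\gamma/4)\|z_t\|.\qedhere
\]
\end{proof}

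\subsection{Proof of Theorem \ref{t:upper}}

\begin{proof}
Apply Lemma~\ref{l:gauss} with $J=[n]$. By induction it suffices to treat one step with $d_t\le c$. The step commutes with multiplying $X$ and $X_t$ by a positive constant and $\epsilon_t$ by its square. So assume $\|z_t\|=1$, and put $\psi=\epsilon_t+1/\lambda\ge K^{-4}$.

\emph{Lower bound on $s$.} By Lemma~\ref{l:gauss}(b), $l_i^4\le50\psi+\xi_i$ with $\xi_i\ge0$ and $\sum_i\xi_i\le2$. Thus $\|\Lambda\|\le C(1+\psi)^{1/4}$. A unit vector $x$ in the range of $U$ has $x_i^2\le\nu$, so Jensen's inequality gives
\begin{equation}\label{jensen}
x^T\Lambda x\le\Big(\sum_ix_i^2l_i^4\Big)^{1/4}\le C(\psi+\nu)^{1/4}.
\end{equation}
The same bounds hold for $\Lambda'$ and $V$. Splitting $Y\in\T$ as $YVV^T+UU^TY(I-VV^T)$, we obtain
\[
\|Y\|_\W^2\le C(1+\psi)^{1/4}(\psi+\nu)^{1/4}\|Y\|_F^2 .
\]
Take $Z=\PP_{\T_t}E_t$. By \eqref{curv}, $Z$ is within $Cd_t$ of both $E_t$ and $\PP_\T E_t$. Hence $\langle G_t,Z\rangle\ge1/2$ and $\|Z\|_\W^2\le C\Theta$, where
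\[
\Theta=(1+\psi)^{1/4}(\psi+\nu)^{1/4}+(1+\psi)^{1/2}d_t^2 .
\]
By \eqref{var}, $s\ge c/\Theta$.

\emph{Upper bound on $D_t$.} We use Lemma~\ref{l:dir} with $w=(\psi/256)^{1/4}$, which also shows that $D_t$ is defined. If $\epsilon_t\ge1/\lambda$, then $S$ and $S'$ are empty. Otherwise Lemma~\ref{l:gauss}(c) gives $|S|,|S'|\le Cr$, and by \eqref{curv},
\[
\|U_t(S,:)\|,\ \|V_t(S',:)\|\le\sqrt{Cr\nu}+2d_t\le\tfrac12 .
\]
This is the only use of the assumption on $\nu$. In this case $\Theta\le C$, so $s/w^2\ge c\sqrt\lambda\ge cr$. In both cases, therefore, $\|D_t\|_F^2\le Cs/\sqrt\psi$.

\emph{Conclusion.} The two bounds give
\[
\frac1\gamma=\frac{\|\A D_t\|^2}{s^2}\le\frac{C\Theta}{\sqrt\psi}
=C\Big[\Big(1+\frac1\psi\Big)^{1/4}\Big(1+\frac\nu\psi\Big)^{1/4}+\Big(1+\frac1\psi\Big)^{1/2}d_t^2\Big].
\]
Since $1/\psi\le K^4$ and $K^4\ge1/2$, the right side is at most $C(K+K^2\nu^{1/4}+K^2d_t^2)$. Lemma~\ref{l:step} now proves (i).

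For (ii), optimality of the truncated SVD gives $\|E_0\|_F^2\le2\langle E_0,\A^*\A X-X\rangle$. By \eqref{pol}, $d_0\le C\kappa r/\sqrt\lambda$, so (i) applies. By \eqref{rate}, the number of steps with $d_t\in(2^{-j-1}d_0,2^{-j}d_0]$ is at most $C(K+K^2\nu^{1/4}+4^{-j}K^2d_0^2)$. Sum over $j$ and use $K^2d_0^2\le\sqrt\lambda\,d_0^2\le C\kappa r$.
\end{proof}

\section{Exact Convergence Rate}\label{s:exact}

We now show that the factor $K$ in Theorem~\ref{t:upper} cannot be improved.

\begin{theorem}[Fourth-root law]\label{t:exact}
Fix $r$, an integer $\lambda$ and $\theta\ge0$ such that $K\ge C$. Let $m=\lambda n$ and $\epsilon_t=\theta\|z_t\|^2$. Consider a deterministic sequence of matrices $X$, with $n\to\infty$, in either of the following cases.
\begin{enumerate}
\item[(a)] $X$ has rank $r$, $\sigma_r=1$, bounded $\kappa$, and $\nu\to0$. The start is $X_0=X+\tau(e_1+u)v^T$, where $(u,v)$ is a pair of singular vectors of $X$ and $\tau\in(0,K^{-2}]$ is fixed.
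\item[(b)] $X=e_1v^T$, with $\|v\|=1$ and $\|v\|_\infty\to0$. The start is the spectral estimate.
\end{enumerate}
Then for every fixed $t$, with probability tending to one, PRGD satisfies
\begin{equation}\label{law}
\frac{\|X_t-X\|_F}{\|X_0-X\|_F}=\frac{1}{\min\{t+1,K\}^2}\exp\Big(-\frac{2t}K+O\big(1+tK^{-3/2}\big)\Big).
\end{equation}
The implied constant depends only on $r$. From the same start, RGD reduces the error by a factor $CK^{-2}$ at every step.
\end{theorem}

Take $\theta=0$. The eventual contraction factor of PRGD is then $1-2(n/m)^{1/4}$ to leading order, while that of RGD is $O((n/m)^{1/2})$. Case (a) matches Theorem~\ref{t:upper}(i) in its dependence on both $\theta$ and $m/n$. Case (b) shows that the spectral estimate does not prevent the slowdown. Its matrix has $\nu=1$, which the guarantee of \cite{BCZ} allows. There is no conflict with the sensing experiments of \cite{BCZ}, in which $(m/n)^{1/4}<2.5$.

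The cause is a feedback loop. A row with a large error receives a large weight, so it moves slowly and keeps its large error. The line search then zigzags as in Akaike's analysis of steepest descent \cite{A}, except that here the ill-conditioning is created by the metric.

\subsection{Supporting Lemmas}

Define the \emph{reduced iteration} as PRGD with one change: the squared norm of every column of $G_t$, and of every row except the first, is replaced by $\|z_t\|^2/\lambda$. The next two lemmas concern this iteration. Put $\delta=K^{-2}\ge\lambda^{-1/2}$. Let $a_t$ be the norm of the first row of $E_t$, let $b_t$ be the Frobenius norm of its other rows, and let $q_t=b_t^2/a_t^2$.

We work on the event $\mathcal{E}$ that Lemma~\ref{l:gauss}(a) holds, that the singular values of $\A^*$ lie within $2$ of $n/\sqrt m$, and that
\begin{equation}\label{init}
\tfrac12\le q_0\le2,\qquad c_0\le\|E_0\|_F\le C\delta,
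\end{equation}
where $c_0=\tau$ in case (a) and $c_0=\lambda^{-1/2}$ in case (b).

This event has probability tending to one. The singular value bound is standard \cite{DS}, and \eqref{init} is immediate in case (a). In case (b), put $N=\A^*y-X$. By \eqref{pol}, $\|N\|\le C\lambda^{-1/2}$. First-order perturbation of a simple singular value gives
\[
E_0=e_1e_1^TN+(I-e_1e_1^T)Nvv^T+O(1/\lambda)
\]
in Frobenius norm. By \eqref{cond}, the norms of the two main terms tend to $\lambda^{-1/2}$ in probability, which gives \eqref{init}. On $\mathcal{E}$, Lemma~\ref{l:step} keeps $\|E_t\|_F\le C\delta$ for all $t$.

\begin{lemma}\label{l:rec}
Suppose that $K^{-2}/2\le q_t\le2$, and put $\eta_t=K^{-2}q_t^{-1/2}+K^{-1}q_t^{1/2}$. For large $n$, the reduced iteration satisfies
\begin{equation}\label{rec}
q_{t+1}=\frac{\sqrt{1+q_t}}{K^2q_t}\big(1+O(\eta_t)\big),\qquad
\frac{a_{t+1}}{a_t}=\frac{1-(1+q_t)^{1/4}/K}{1+q_{t+1}}\big(1+O(\eta_t)\big).
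\end{equation}
\end{lemma}

\begin{proof}
The step is unchanged if all weights are multiplied by a constant. So we may take $\Lambda'=I$ and $\Lambda=\diag(K_t,1,\dots,1)$, where $K_t^4=K^4(\theta+\|G_t(1,:)\|^2/\|z_t\|^2)$. By \eqref{pol}, $\|G_t(1,:)\|=a_t(1+O(\delta))$. Since $\theta\le\delta^2$,
\begin{equation}\label{Kt}
K_t=K(1+q_t)^{-1/4}(1+O(\delta)).
\end{equation}
Formula \eqref{dir} becomes
\[
D_t=\Lambda^{-1}G_tV_tV_t^T+U_tM^{-1}U_t^TG_t(I-V_tV_t^T).
\]
Split $\T_t$ into three orthogonal subspaces:
\[
\T^1=\{e_1x^TV_t^T\},\qquad\T^2=\{BV_t^T:B(1,:)=0\},\qquad\T^3=\{U_tQ^T:V_t^TQ=0\}.
\]
In case (a), \eqref{curv} gives $\|U_t(1,:)\|=O(\delta)$, so $M=I+O(\delta)$. We then call $\T^1$ the slow space. In case (b), $U_t=\pm e_1+O(\delta)$, so $M=K_t(1+O(\delta))$. We then call $\T^1\oplus\T^3$ the slow space. The fast space is its orthogonal complement in $\T_t$. In both cases, the slow part of any $Z\in\T_t$ is $e_1e_1^TZ+O(\delta\|Z\|_F)$.

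Write $H=\PP_{\T_t}G_t=H^{\rm s}+H^{\rm f}$ for the slow and fast parts, and put $D^0=H^{\rm s}/K_t+H^{\rm f}$. We have shown that $D_t=D^0+O(\delta\|D^0\|_F)$. By \eqref{pol} and \eqref{curv}, $H=E_t+O(\delta a_t)$. Also $\|\A D_t\|^2=(1+O(\delta))\|D_t\|_F^2$. Together with the retraction bound in Lemma~\ref{l:step}, these give
\begin{equation}\label{proj}
E_{t+1}=H-\frac{\langle H,D^0\rangle}{\|D^0\|_F^2}D^0+O(\delta a_t).
\end{equation}

The main term lies in the plane spanned by $H^{\rm s}$ and $H^{\rm f}$. With $\omega=\|H^{\rm s}\|_F/(K_t\|H^{\rm f}\|_F)$, its slow and fast parts have norms
\[
\|H^{\rm s}\|_F\,\frac{1-1/K_t}{1+\omega^2}\qquad\text{and}\qquad\omega\,\|H^{\rm s}\|_F\,\frac{1-1/K_t}{1+\omega^2}.
\]
Now $\|H^{\rm s}\|_F=a_t(1+O(\delta))$ and $\|H^{\rm f}\|_F=b_t(1+O(\delta q_t^{-1/2}))$. By \eqref{Kt},
\[
\omega^2=\frac{\sqrt{1+q_t}}{K^2q_t}(1+O(\eta_t))=O(1).
\]
The error in \eqref{proj} has size $O(\delta)$ relative to the slow part, and $O(\delta/\omega)=O(K^{-1}q_t^{1/2})$ relative to the fast part. This proves \eqref{rec}.
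\end{proof}

The recursion has an almost conserved quantity, which lets us solve it.

\begin{lemma}\label{l:solve}
On $\mathcal{E}$ and for large $n$, the reduced iteration satisfies \eqref{law} for all $t$.
\end{lemma}

\begin{proof}
Let $t$ be even, put $h=1/q_t$ and $h^+=1/q_{t+2}$, and suppose that $1/2\le h\le2K$. Then $\eta_t=O(\eta)$, where $\eta=K^{-1}h^{-1/2}$. By \eqref{rec},
\[
q_{t+1}=\frac{\sqrt{h^2+h}}{K^2}(1+O(\eta))=\frac h{K^2}+O(K^{-2}).
\]
This lies in the range of Lemma~\ref{l:rec}, and $\eta_{t+1}=O(\eta)$. A second application gives
\begin{equation}\label{h}
h^+=\sqrt{h^2+h}-\frac{h^2}{2K^2}+O\Big(\frac{\sqrt h}K\Big).
\end{equation}
We have $1/3\le\sqrt{h^2+h}-h\le1/2$. So for large $K$, the increment $h^+-h$ is at least $1/5$ when $h\le K/2$, is negative when $h\ge3K/2$, and has absolute value at most $2$. By \eqref{init} and induction, $h$ stays in $[1/2,2K]$, and
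\begin{equation}\label{hsize}
1/q_t\asymp\min\{t+1,K\}\qquad\text{for all even }t .
\end{equation}

Put $\zeta=h^{-2}+K^{-1}h^{-1/2}$. Expanding \eqref{rec} and \eqref{h}, we find
\begin{align*}
\log\frac{a_{t+2}}{a_t}&=-\frac2K-\frac1h-\frac h{K^2}+O(\zeta),\\
\log\frac{h^+}h&=\frac1{2h}-\frac h{2K^2}+O(\zeta),\\
\log\frac{K+h^+}{K+h}&=\frac1{2K}-\frac h{2K^2}+O(\zeta).
\end{align*}
Therefore the quantity
\[
\log a_t+2\log h-4\log(K+h)+2t/K
\]
changes by $O(\zeta)$ between times $t$ and $t+2$. By \eqref{hsize}, these errors sum to $O(1+tK^{-3/2})$ up to time $t$. Since $K+h\asymp K$ and $\|E_t\|_F\asymp a_t$, this proves \eqref{law} for even $t$. For odd $t$, use $a_t\asymp a_{t-1}$.
\end{proof}

It remains to compare the two iterations. From now on, hats denote the reduced one.

\begin{lemma}\label{l:track}
For every fixed $t$, $\|X_t-\widehat X_t\|_F\to0$ in probability.
\end{lemma}

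\begin{proof}
We first show that, in probability,
\begin{equation}\label{flat}
\max_{i>1}\Big|\|\widehat G_t(i,:)\|-\frac{\|\widehat z_t\|}{\sqrt\lambda}\Big|\to0,\qquad
\max_j\Big|\|\widehat G_t(:,j)\|-\frac{\|\widehat z_t\|}{\sqrt\lambda}\Big|\to0 .
\end{equation}
Let $\Pi$ project onto the span of $e_1$ and the columns of $U$. Let $O_1$ and $O_2$ be orthogonal matrices that fix the ranges of $\Pi$ and $V$ pointwise. The substitution $A_k\mapsto O_1A_kO_2^T$ preserves the law of $\A$, the data $y$ and the event $\mathcal{E}$. The reduced weight matrices commute with $O_1$ and $O_2$. So the substitution maps $\widehat X_t$ to $O_1\widehat X_tO_2^T$ and $\widehat G_t$ to $O_1\widehat G_tO_2^T$, and it fixes $\widehat z_t$. It thus suffices to prove \eqref{flat} for $O_1\widehat G_tO_2^T$, with $O_1$ and $O_2$ Haar distributed and independent of $\A$.

Row $i$ of this matrix has norm $\|\widehat G_t^TO_1^Te_i\|$. We have $\max_{i>1}\|\Pi e_i\|\to0$. So $O_1^Te_i$ is within $o(1)$ of a uniform unit vector $x$ in the kernel of $\Pi$. On $\mathcal{E}$,
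\[
\|\widehat G_t\|\le2\|\widehat z_t\|=O(1),\qquad\|\widehat G_t\|_F^2/n=(1+o(1))\|\widehat z_t\|^2/\lambda .
\]
Hence $x\mapsto\|\widehat G_t^Tx\|$ is $O(1)$-Lipschitz, with mean square $\|\widehat z_t\|^2/\lambda+o(1)$. By concentration on the sphere, any fixed deviation has probability exponentially small in $n$. A union bound over $i$ proves the first half of \eqref{flat}. The second half is proved in the same way.

Now suppose that the lemma holds at time $t$. Lemma~\ref{l:gauss}(a) gives $\|z_t-\widehat z_t\|\to0$ and $\|G_t-\widehat G_t\|\to0$. With \eqref{flat}, the weights of the two iterations differ by $o(1)$, uniformly over rows and columns. By Lemma~\ref{l:solve} and \eqref{Kt}, the error $\|\widehat E_t\|_F$ and all reduced weights lie between positive constants independent of $n$.

Formula \eqref{dir} does not depend on the choice of orthonormal bases $U_t,V_t$, and these can be chosen within $o(1)$ of $\widehat U_t,\widehat V_t$. All its factors are bounded in spectral norm, and its value has rank at most $2r$. Hence $\|D_t-\widehat D_t\|_F\to0$. By \eqref{var}, applied to the tangent part of $\widehat E_t$, the norm $\|\widehat D_t\|_F$ is bounded below. So $\alpha_t-\widehat\alpha_t\to0$. Finally, the matrices to be truncated have bounded norm, and their $r$th and $(r+1)$st singular values differ by at least $1/4$. On such matrices $\mathcal{H}_r$ is Lipschitz, uniformly in $n$. This proves the lemma at time $t+1$.
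\end{proof}

\subsection{Proof of Theorem \ref{t:exact}}

\begin{proof}
Lemma~\ref{l:solve} gives \eqref{law} for $\widehat X_t$, and with \eqref{init} it bounds $\|\widehat E_t\|_F$ below independently of $n$. Lemma~\ref{l:track} transfers \eqref{law} to $X_t$. For RGD we have $D_t=E_t+O(\delta\|E_t\|_F)$ and $\alpha_t=1+O(\delta)$. Lemma~\ref{l:step} then gives $\|E_{t+1}\|_F\le C\delta\|E_t\|_F$.
\end{proof}

\begin{remark}\label{r:same}
In this limit the slowdown needs an uneven error to start it. Suppose that $X$ is as in case (a), but $X_0$ is the spectral estimate and $\lambda\ge C\kappa^2r^2$. The proof of Lemma~\ref{l:track} then applies with no distinguished row, and the reduced iteration is RGD. If its error falls below a given threshold, Lemma~\ref{l:step} keeps both errors below a multiple of that threshold. So PRGD and RGD agree asymptotically for any fixed number of steps.
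\end{remark}

\section{Acceleration under Unequal Row Gains}\label{s:gain}

The Gaussian term in \eqref{cond} also carries information about the sensor. Suppose that $y=\A(PX)$, where $P$ is a diagonal matrix of gains. Both algorithms are now run with the operator $Z\mapsto\A(PZ)$. Row $i$ of the gradient is proportional to $P_{ii}$, so the undamped weights partly compensate for the gains. The idea that gradient second moments estimate Kronecker factors of the curvature is familiar from K-FAC and Shampoo \cite{MG,MSVMKJ}. Here a single full gradient is enough.

\begin{theorem}\label{t:gain}
Fix $P$ with diagonal entries in $[\chi^{-1/2},1]$, at most $n/(8r)$ of which differ from $1$. Let $m\ge Cr^2n$, and fix $X$ with $\nu\le n/m$ and $\sigma_{\min}(PU)\ge1/2$. With probability at least $1-Ce^{-cn}$, the following hold.
\begin{enumerate}
\item[(i)] From every start in some neighborhood of $X$ in $\mathcal{M}_r$, PRGD with $\epsilon_t=0$ satisfies
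\[
\|z_{t+1}\|\le\Big(1-\frac{c}{(m/n)^{1/4}(\chi^{3/4}+r^2)}\Big)\|z_t\|\qquad\text{for all }t .
\]
\item[(ii)] Suppose that some gain equals $\chi^{-1/2}$. For every $T$, every neighborhood of $X$ contains a start $X_0\neq X$ from which RGD satisfies $\|z_{t+1}\|\ge(1-32/\chi)\|z_t\|$ for all $t<T$.
\end{enumerate}
\end{theorem}

At fixed rank, undamped PRGD therefore has the better worst-case local rate once $\chi\gg m/n$. Known gains could of course be divided out. The theorem describes what the metric \eqref{LR} does by itself.

\begin{proof}
(i) Normalize $\|z_t\|=1$. Terms written $o(1)$ tend to zero as the neighborhood shrinks, with $\A$, $P$ and the original $X$ fixed.

\emph{Change of variables.} Put $\wt E=PE_t$, $\wt D=PD_t$ and $\wt G=\A^*z_t$, so that $z_t=\A\wt E$ and $G_t=P\wt G$. The matrix $\wt U=PU(U^TP^2U)^{-1/2}$ has orthonormal columns, and its rows have norm at most $2\sqrt\nu$. Define $\wt U_t$ likewise, and let $\wt\T$ be the tangent space at $PX$. Substitution in \eqref{dir} shows that $\wt D$ is the direction \eqref{dir} at $PX_t$, for the gradient $\wt G$ and the weights
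\[
\wt l_i=l_i/P_{ii}^2=P_{ii}^{-3/2}\|\wt G(i,:)\|^{1/2},\qquad l_j'=\|P\wt G(:,j)\|^{1/2}.
\]
Let $I_1=\{i:P_{ii}=1\}$. Then $\wt l_i^{\,2}\ge\|\wt G(i,:)\|$ and $l_j'^2\ge\|\wt G(I_1,j)\|$. Also $\|\wt U_t^T\wt G(:,j)\|\le3l_j'^2$. Put $w=(256\lambda)^{-1/4}$. By Lemma~\ref{l:gauss}(c), used with $[n]$ for rows and with $I_1$ for columns, the number $k$ of weights below $w$ is at most $Cr$. Since $\nu\le1/\lambda\le c/r$, Lemma~\ref{l:dir} gives
\begin{equation}\label{Dg}
\|\wt D\|_F^2\le C(\sqrt\lambda\,s+k).
\end{equation}

By Lemma~\ref{l:gauss}(b), we have $l_j'\le C$ and $\wt l_i\le C\chi^{3/4}$, with $\wt l_i\le C$ for $i\in I_1$. As in \eqref{jensen},
\[
\|\wt U^T\diag(\wt l_i)\wt U\|\le4\|U^T\Lambda U\|\le C\lambda^{-1/4},\qquad\|V^T\Lambda'V\|\le C\lambda^{-1/4}.
\]
Let $\mathbb{F}=\{BV^T:B(I_1,:)=0\}\subset\wt\T$, which has dimension at most $n/8$. For the new weights, every $Y\in\wt\T$ satisfies
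\begin{equation}\label{Wg}
\|Y\|_\W^2\le C\chi^{3/4}\lambda^{-1/4}\|Y\|_F^2,\qquad\text{and}\qquad\|Y\|_\W^2\le C\lambda^{-1/4}\|Y\|_F^2\ \text{ if }Y\perp\mathbb{F}.
\end{equation}
Such a $Y$ is within $o(1)\|Y\|_F$ of the tangent space at $PX_t$, so its projection can be used in \eqref{var}. Write $\wt E=F+Z+o(1)$, with $F\in\mathbb{F}$ and $Z\in\wt\T\cap\mathbb{F}^\perp$. Let $\varrho=c_1/\sqrt r$ for a small absolute constant $c_1$.

\emph{Case $\|Z\|_F\ge\varrho$.} By \eqref{pol} and $\lambda\ge Cr^2$, we have $\langle\wt G,Z\rangle\ge\varrho\|Z\|_F/2$. Then \eqref{var} and \eqref{Wg} give $s\ge c\lambda^{1/4}/r$. By \eqref{Dg}, $\|\wt D\|_F^2\le Cr\sqrt\lambda\,s$. Hence $\gamma=s^2/\|\A\wt D\|^2\ge c\lambda^{-1/4}r^{-2}$.

\emph{Case $\|Z\|_F<\varrho$.} We show that $k=0$. Let $\mathbb{Y}$ be any of the $2n$ spaces
\[
\{e_ix^T:V^Tx=0\},\qquad\{xe_j^T:\operatorname{supp}x\subset I_1,\ \wt U^Tx=0\}.
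\]
It has dimension at least $n/2$ and is orthogonal to $\mathbb{F}$. So the restrictions of $\A$ to $\mathbb{Y}$ and to $\mathbb{F}$ are independent. Given the latter, the map $\PP_{\mathbb{Y}}\A^*$ on $\A\mathbb{F}$ is a matrix of independent $N(0,1/m)$ entries, with at least $n/2$ rows and at most $n/8$ columns. Its smallest singular value is at least $\frac14\lambda^{-1/2}$, except with probability $e^{-cn}$ \cite{DS}. We assume this for all $2n$ spaces.

We have $\|\A F\|\ge1/2$ and $\|\PP_{\mathbb{Y}}Z\|_F\le2\sqrt\nu\,\varrho$. With \eqref{pol},
\[
\|\PP_{\mathbb{Y}}\wt G\|_F\ge\tfrac18\lambda^{-1/2}-2\sqrt\nu\,\varrho-C\sqrt{r/\lambda}\,\varrho-o(1)\ge\tfrac1{16}\lambda^{-1/2}=w^2 .
\]
So every weight is at least $w$, and $k=0$. Using $F+Z$ in \eqref{var} gives $s\ge c\lambda^{1/4}\chi^{-3/4}$. Now \eqref{Dg} gives $\gamma\ge c\lambda^{-1/4}\chi^{-3/4}$.

The proof of Lemma~\ref{l:step} applies with $\|\Delta\|_F^2\le4\chi\gamma\|z_t\|^2$, provided $d_t\le c/\chi$. It gives the stated contraction in both cases. The residual decreases and $\|E_t\|_F\le2\sqrt\chi\,\|z_t\|$, so a small sublevel set of the residual is an invariant neighborhood.

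(ii) Test $Z\mapsto\|\A(PZ)\|^2$ on $e_iv^T\in\T$, where $v$ is a column of $V$, for a row of gain $1$ and a row of gain $\chi^{-1/2}$. This shows that the quadratic form has condition number $\varkappa\ge\chi/16$ on $\T$. For steepest descent with exact line search on this form, a suitable combination of the two extreme eigenvectors has its residual multiplied by exactly $(\varkappa-1)/(\varkappa+1)>1-32/\chi$ at every step \cite{A}. Start RGD along that direction. As the start tends to $X$, the first $T$ rescaled errors converge to those of the quadratic problem.
\end{proof}

\section{Conclusion and Future Direction}\label{s:end}

For Gaussian sensing, PRGD does not need damping in order to converge, because undersampling supplies a relative damping of $n/m$. That supply shrinks as measurements are added. For incoherent matrices, the resulting worst-case cost is of order $(m/n)^{1/4}$ iterations per digit. In exchange, the undamped metric removes a fourth root of the ill-conditioning caused by weak rows.

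Several questions are not settled here. We have not shown that the term $K^2\nu^{1/4}$ in Theorem~\ref{t:upper} is sharp, or that the assumption $\nu\le c/r$ is necessary. Theorem~\ref{t:exact} and Remark~\ref{r:same} take $n\to\infty$ for a fixed number of steps. They leave open whether an evenly spread error eventually concentrates on a few rows when $n$ is finite. Finally, our results do not explain the speed-ups that \cite{BCZ} observed for matrix completion.

\end{document}
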